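\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wf}[1]{\widehat{f}_{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Understanding Residual Estimation for Datamodels\\ via Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear datamodel predicts the output of a trained model from the list of points in its training set. Saunshi, Gupta, Braverman and Arora showed that the error of the best such predictor can be estimated to within $\epsilon$ from $O(1/\epsilon^3)$ training runs, whatever the size of the dataset. Their algorithm fits a quadratic with nonnegative coefficients to estimates of noise stability. This note simplifies its analysis by a change of variable that removes the noise rate from the fitting problem. We obtain: (a) A proof of their theorem by one chain of inequalities, with no matrix to analyze and no numerical calculation. (b) From the same chain, the bound $O(\epsilon^{-2-2/d})$ for a fit of any fixed degree $d$, confirming an improvement that they hypothesized. (c) Explicit constants for the quadratic fit.
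\end{abstract}

\section{Introduction}
\label{sec:intro}

One would often like to predict how a model would behave had it been trained on different data. The \emph{datamodels} of \citet{ilyas} do this by linear regression: retrain on many random subsets of the $N$ available points, and regress an output of interest on the indicator vector of the subset. The regression has $N+1$ unknowns and each observation costs a training run, so it is useful to know in advance how good the fit can be.

\citet{saunshi} showed that this can be learned at a cost independent of $N$. The residual of the best linear datamodel is determined by the \emph{noise stability} polynomial $h$ of the output. Their algorithm estimates $h$ at $0,\rho,2\rho$ and $1$, and fits a quadratic to the first three values by nonnegative least squares. Their main algorithmic result, Theorem~3.2, says that $O(1/\epsilon^3)$ runs give accuracy $\epsilon$ when $\rho$ is of order $\sqrt\epsilon$. This is the theorem we reprove.

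The apparent difficulty is that the three nodes collide as $\epsilon\to0$, so the fit becomes ill-conditioned. The original proof notes that the generic bound from linear algebra is too weak, and replaces it by a calculation specific to a $3\times3$ matrix.

We show that this calculation can be dropped. Measured in units of $\rho$, the nodes are $0,1,2$ and do not move. All that one then needs to know about them is that a nonzero quadratic cannot vanish at three points.

\subsection{Our framework (Residual estimation)}

A training set is a vector $x\in\{\pm1\}^N$ whose coordinates are independently $+1$ (point included) with probability $p\in(0,1)$. The output of interest is $f\colon\{\pm1\}^N\to\R$, and cost is the number $n$ of calls to $f$. As in the original analysis \citep[Lemma~A.1]{saunshi}, we assume $|f|\le C$. We leave the algorithm unchanged, including its nonnegativity constraint.

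\begin{enumerate}[leftmargin=*]
\item Theorem~\ref{thm:main} with $d=2$ is the $O(1/\epsilon^3)$ guarantee. It includes the finer tradeoff between sampling error and bias that appears inside the original proof.
\item The argument reads the same for every degree $d$, and gives $n=O(\epsilon^{-2-2/d})$. \citet{saunshi} expected a gain for $d>2$ and left it open.
\item The original statement has $\rho=\sqrt\epsilon$, while its proof concludes with $\rho=\Theta(\sqrt\epsilon)$. Section~\ref{sec:constants} shows that the literal choice is valid for $[0,1]$-valued $f$, and that a constant factor is needed for $[-1,1]$-valued $f$.
\end{enumerate}

\subsection{Other related work}

\citet{matulef} estimate the degree-one Fourier weight from a first-order difference of noise stabilities, using $O(1/\epsilon^4)$ queries. \citet{bogdanov} estimate the squared distance to linearity with $O(\epsilon^{-2}\log^3(1/\epsilon))$ queries, using noise rates at multiples of Chebyshev nodes. That rate is better than those proved here, but it concerns a different estimator.

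\citet[Lemma~1]{karchmer} revisit the original proof for the quadratic fit and show that it tolerates some corrupted values of $f$. They too compare the constrained solution with the true coefficients. Our step-by-step comparison in Section~\ref{sec:why} is with the original proof.

The ingredients below are known. The use of Hoeffding's inequality, and of the truncation of $h$ as a feasible competitor, is due to \citet{saunshi}. Rescaling to a fixed configuration and invoking equivalence of norms is the standard proof of inverse estimates for finite elements \citep[Chapter~4]{brenner}. Our contribution is to observe that this principle replaces the rest of the analysis.

\section{Harmonic analysis, noise stability and datamodels}
\label{sec:fourier}

This section recalls why the algorithm targets the right quantity. The material is from \citet{odonnell} and \citet{saunshi}, and we include its short derivations for completeness.

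\subsection{Preliminaries: noise stability}

Put $\bar x_i=(1+x_i)/2$ and $v=p(1-p)$. By independence, the functions $\phi_S(x)=\prod_{i\in S}\bigl((\bar x_i-p)/\sqrt v\bigr)$, for $S\subseteq\{1,\dots,N\}$, form an orthonormal basis. Write
\[
f=\sum_S\wf S\,\phi_S,\qquad B_k=\sum_{|S|=k}\wf S^{\,2},\qquad B_{\ge k}=\sum_{j\ge k}B_j .
\]
For $t\in[0,1]$, a \emph{$t$-correlated pair} $(x,x')$ is obtained by drawing $x$ and then, independently for each coordinate, copying it to $x'$ with probability $t$ and redrawing it otherwise. Then $\E[\phi_S(x')\mid x]=t^{|S|}\phi_S(x)$, so the noise stability is
\begin{equation}
h(t):=\E[f(x)f(x')]=\sum_{k\ge0}B_kt^k .
\label{eq:h}
\end{equation}
Its coefficients are nonnegative, they sum to $h(1)=\E f^2\le C^2$, and $B_{\ge2}=h(1)-B_0-B_1$.

\subsection{The residual of a linear datamodel}

\begin{restatable}[{\citealp[Section~2.3]{saunshi}}]{proposition}{residualprop}
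\label{prop:residual}
Let $I_i=\wf{\{i\}}/\sqrt v$ and $\mathcal R(\theta)=\E\bigl(f(x)-\theta_0-\sum_{i=1}^N\theta_i\bar x_i\bigr)^2$. The minimum of $\mathcal R$ is $B_{\ge2}$, attained at $\theta_i=I_i$ and $\theta_0=\E f-p\sum_iI_i$. With the penalty $\lambda\sum_{i\ge1}\theta_i^2$ or $\lambda\sum_{i\ge1}|\theta_i|$, where $\lambda\ge0$, the optimal $\theta_i$ becomes $I_i/(1+\lambda/v)$ or $\sign(I_i)\bigl(|I_i|-\lambda/(2v)\bigr)_+$, respectively.
\end{restatable}

The proof is in Appendix~\ref{app:fourier}. Estimating the residual therefore amounts to estimating $h(1)$ and the two lowest coefficients of $h$.

\section{Rescaling and quality of the residual estimate}
\label{sec:main}

Algorithm~\ref{alg} is the procedure $\textsc{ResidualEstimation}(f,n,[0,\rho,\dots,d\rho],d)$ of \citet{saunshi}, with coefficients indexed from zero.

\begin{algorithm}[ht]
\caption{Residual estimation with degree $d$, noise rate $\rho$ and $n=2(d+2)m$ calls to $f$}
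\label{alg}
\begin{algorithmic}[1]
\State For $j=0,\dots,d$, let $y(j)$ be the mean of $f(x)f(x')$ over $m$ independent $j\rho$-correlated pairs.
\State Let $\hat B$ be the same mean over $m$ independent $1$-correlated pairs.
\State Let $\hat z$ minimize $\sum_{j=0}^d\bigl(y(j)-\sum_{k=0}^dz_k(j\rho)^k\bigr)^2$ subject to $z_0,\dots,z_d\ge0$.
\State \textbf{return} $\hat B_{\ge2}=\hat B-\hat z_0-\hat z_1$.
\end{algorithmic}
\end{algorithm}

\begin{restatable}[Residual estimation]{theorem}{mainthm}
\label{thm:main}
For each integer $d\ge1$ there is a constant $K_d$, depending only on $d$, with the following property. If $|f|\le C$, $0<\rho\le1/d$ and $0<\eta<1$, then with probability at least $1-\eta$,
\begin{equation}
|\hat B_{\ge2}-B_{\ge2}|\le K_d\Bigl(\frac\delta\rho+\rho^dB_{\ge d+1}\Bigr),
\qquad\text{where }\ \delta=C^2\sqrt{\frac2m\ln\frac{2(d+2)}\eta}.
\label{eq:main}
\end{equation}
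In particular, for $0<\epsilon\le1$, the error is at most $\epsilon$ with $\rho=c\,\epsilon^{1/d}$ and $n=O\bigl(\epsilon^{-2-2/d}\log(2/\eta)\bigr)$. Here $c>0$ and the implied constant depend only on $d$ and $C$.
\end{restatable}

The proof is in Appendix~\ref{app:main}. The case $d=2$ is Theorem~3.2 of \citet{saunshi}, for every $N$ and $p$. The finer estimate $O(\delta^{2/3}B_{\ge3}^{1/3})$ at the end of their proof also follows: take $\rho=(\delta/B_{\ge3})^{1/3}$ in \eqref{eq:main}, whenever this is an admissible rate.

\subsection{Why should the fitted coefficients be accurate?}
\label{sec:why}

Substitute $t=\rho s$, so that the fit takes place at $s=0,\dots,d$. The truncation of $h$ to degree $d$ is feasible and lies within $O(\delta+\rho^{d+1})$ of the data. The fitted polynomial is at least as close, so the two differ by $O(\delta+\rho^{d+1})$ at these $d+1$ fixed points. Hence their coefficients in $s$ differ by $O(\delta+\rho^{d+1})$. Returning to $t$ divides the linear coefficient by $\rho$, which gives \eqref{eq:main}.

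The original proof works with the matrix $A=((j\rho)^k)_{0\le j,k\le2}$. Its smallest singular value has order $\rho^2$, so the generic bound charges every coefficient the loss $\rho^{-2}$ that belongs only to the quadratic one. That proof therefore treats the constant and linear coefficients separately. For the linear one it splits off a column of $A$, absorbs powers of $\rho$ into the unknowns, solves an auxiliary least-squares problem against the other two columns, and evaluates the resulting distance numerically. If one rescales \emph{first}, the generic bound already has the right order for every coefficient. The case distinction, the auxiliary problem and the numerical step disappear, and so does the restriction to $d=2$.

\paragraph{Corrupted evaluations.}
After its first paragraph our proof is deterministic, and uses only that each mean is within $\delta$ of its target. Replacing any $r$ values of $f$ by other numbers in $[-C,C]$ moves each mean by at most $2C^2r/m$. So \eqref{eq:main} survives with $\delta+2C^2r/m$ in place of $\delta$. This is robustness of the kind studied by \citet{karchmer}.

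\subsection{The constant in the noise rate}
\label{sec:constants}

Multiplying $f$ by $a$ multiplies the error by $a^2$. Thus a guarantee of error $\epsilon$ at exactly $\rho=\sqrt\epsilon$ presupposes a normalization of $f$. In general, \eqref{eq:main} gives error $O(C^2\epsilon)$ at this rate. The following supplement, which is not needed for Theorem~\ref{thm:main}, makes the constants explicit.

\begin{restatable}[Explicit constants]{proposition}{constantsprop}
\label{prop:constants}
Let $d=2$ and $0<\rho\le1/3$. In the setting of Theorem~\ref{thm:main}, with probability at least $1-\eta$,
\begin{equation}
|\hat B_{\ge2}-B_{\ge2}|\le5\delta/\rho+3\rho^2B_{\ge3}.
\label{eq:explicit}
\end{equation}
If $\rho=\sqrt\epsilon$ and $m\ge4000\,\epsilon^{-3}\ln(8/\eta)$, each of the following holds with probability at least $1-\eta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f$ takes values in $[0,1]$ and $\epsilon\le1/9$, the error is at most $\epsilon$.
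\item If $p=1/2$, $f(x)=(x_1+3x_1x_2x_3)/4\in[-1,1]$ and $\epsilon\le1/18$, the error exceeds $\epsilon$.
\end{enumerate}
\end{restatable}

Part (a) is the original statement read literally, for outputs such as test error or a class probability. Part (b) shows that the factor $c$ in Theorem~\ref{thm:main} is required by the algorithm, however large the budget. The proof is in Appendix~\ref{app:main}.

\section{Conclusion}

The guarantee for residual estimation rests on three facts: sample means concentrate, the truncation of $h$ is feasible, and a polynomial of degree $d$ is determined by $d+1$ values. The rest is a choice of units. One limitation is that the argument does not track the growth of $K_d$. When $d$ grows with $1/\epsilon$, the placement of the nodes matters, and a quantitative analysis like that of \citet{bogdanov} is called for.

\appendix

\section{Omitted proofs}

\subsection{Proofs for Section~\ref{sec:fourier}}
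\label{app:fourier}

\residualprop*

\begin{proof}
The $\bar x_i$ are independent with variance $v$, and $\Cov(f,\bar x_i)=vI_i$. Also $\Var f-v\sum_iI_i^2=B_{\ge2}$. Writing the mean square as squared mean plus variance gives
\[
\mathcal R(\theta)=\Bigl(\E f-\theta_0-p\sum_{i=1}^N\theta_i\Bigr)^2+v\sum_{i=1}^N(\theta_i-I_i)^2+B_{\ge2}.
\]
The unpenalized $\theta_0$ makes the first term zero. Each other $\theta_i$ separately minimizes $v(\theta_i-I_i)^2$ plus $0$, $\lambda\theta_i^2$ or $\lambda|\theta_i|$, which gives the three formulas.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}
\label{app:main}

We use the inequality of \citet{hoeffding}: the mean of $m$ independent variables in $[-b,b]$ differs from its expectation by more than $\delta$ with probability at most $2e^{-m\delta^2/(2b^2)}$.

\mainthm*

\begin{proof}
By Hoeffding's inequality with $b=C^2$ and a union bound, with probability at least $1-\eta$ we have $|\hat B-h(1)|\le\delta$ and $|y(j)-h(j\rho)|\le\delta$ for $j=0,\dots,d$. Assume this event.

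Put $\|u\|=\bigl(\sum_{j=0}^du(j)^2\bigr)^{1/2}$. This is a norm on the polynomials of degree at most $d$, since a nonzero one has at most $d$ roots. All norms on a finite-dimensional space are equivalent, so every coefficient of such a polynomial $u$ has absolute value at most $\kappa\|u\|$, where $\kappa$ depends only on $d$. We apply this to the difference of
\[
q(s)=\sum_{k=0}^d\hat z_k\rho^ks^k
\qquad\text{and}\qquad
g(s)=\sum_{k=0}^dB_k\rho^ks^k .
\]
The $B_k$ are nonnegative, so optimality of $\hat z$ gives $\|y-q\|\le\|y-g\|$. By \eqref{eq:h} and $d\rho\le1$, we have $0\le h(j\rho)-g(j)\le(d\rho)^{d+1}B_{\ge d+1}$ for $j=0,\dots,d$. Hence, by the triangle inequality, for every $k\le d$,
\[
\rho^k|\hat z_k-B_k|\;\le\;\kappa\|q-g\|\;\le\;2\kappa\|y-g\|\;\le\;2\kappa\sqrt{d+1}\,\bigl(\delta+(d\rho)^{d+1}B_{\ge d+1}\bigr).
\]
Since $|\hat B_{\ge2}-B_{\ge2}|\le\delta+|\hat z_0-B_0|+|\hat z_1-B_1|$ and $\rho\le1$, this proves \eqref{eq:main} with $K_d=1+4\kappa\,d^{d+1}\sqrt{d+1}$.

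Finally, take $\rho=c\,\epsilon^{1/d}$ with $c=\min\{1/d,(2K_dC^2)^{-1/d}\}$, and take $m\ge8K_d^2C^4(\rho\epsilon)^{-2}\ln(2(d+2)/\eta)$. Then each of the two terms in \eqref{eq:main} contributes at most $\epsilon/2$.
\end{proof}

We turn to the supplement on constants.

\constantsprop*

\begin{proof}
Keep the event, the norm and the polynomial $q$ from the previous proof. Let $g(s)=b_0+b_1\rho s+b_2s^2$ be any quadratic with nonnegative coefficients, and put $u=q-g$. Euclidean projection onto a closed convex set is $1$-Lipschitz. Projection onto the feasible cone sends $y$ to $q$ and fixes $g$, so $\|u\|\le\|y-g\|$. Every quadratic satisfies $2u'(0)=-3u(0)+4u(1)-u(2)$, so Cauchy--Schwarz gives
\[
|\hat z_0+\hat z_1-b_0-b_1|=\Bigl|u(0)+\frac{u'(0)}\rho\Bigr|
=\frac{|(2\rho-3)u(0)+4u(1)-u(2)|}{2\rho}\le\frac{\sqrt{26}}{2\rho}\|y-g\|.
\]
Write $H(s)=h(\rho s)$, so that $\|y-H\|\le\sqrt3\,\delta$. Since $\rho\le1/3$ and $1/3+\sqrt{78}/2<5$,
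\begin{equation}
\bigl|\hat B_{\ge2}-(h(1)-b_0-b_1)\bigr|\le\frac{5\delta+3\|H-g\|}\rho .
\label{eq:anyg}
\end{equation}

Choose $b_0=B_0$, $b_1=B_1$ and $b_2=\sum_{k\ge2}2^{k-2}\rho^kB_k$. Then $g=H$ at $0$ and $2$, and
\[
0\le g(1)-H(1)=\sum_{k\ge3}(2^{k-2}-1)\rho^kB_k\le\rho^3B_{\ge3},
\]
because $\rho\le1/3$ and $2^{k-2}-1\le3^{k-3}$ for integers $k\ge3$. Now \eqref{eq:anyg} gives \eqref{eq:explicit}.

In (a) and (b) we may take $C=1$, and the assumption on $m$ gives $5\delta/\rho\le5\epsilon/\sqrt{2000}<\epsilon/8$.

\textbf{Proof for (a).} Here $B_{\ge3}\le\Var f\le1/4$, so the right side of \eqref{eq:explicit} is below $\epsilon/8+3\epsilon/4<\epsilon$.

\textbf{Proof for (b).} Here $h(t)=(t+9t^3)/16$. Since $s^3=3s^2-2s$ at $s=0,1,2$, the function $H$ agrees at these points with the quadratic $g$ given by
\[
b_0=0=B_0,\qquad b_1=\frac1{16}-\frac{9\epsilon}8=B_1-\frac{9\epsilon}8,\qquad b_2=\frac{27\rho^3}{16}.
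\]
These coefficients are nonnegative for $\epsilon\le1/18$. By \eqref{eq:anyg}, $|\hat B_{\ge2}-B_{\ge2}-9\epsilon/8|<\epsilon/8$, and therefore $\hat B_{\ge2}-B_{\ge2}>\epsilon$.
\end{proof}

\end{document}
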